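\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caI}{\mathcal{I}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\title{Additive or Multiplicative? Sharp Threshold and Efficient Inference\\ for a Spike in Smooth Symmetric Non-Gaussian Noise}
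\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spike in a covariance matrix can be produced by a latent factor (additive model) or by feedback among the coordinates (multiplicative model). When the factor and the noise are Gaussian, the two mechanisms cannot be told apart. We study the rank-one model that contains both, in proportional dimension, with a Gaussian factor and smooth symmetric non-Gaussian noise satisfying a Poincar\'e inequality. Above an explicit threshold, we prove that the model with a uniformly random spike is locally asymptotically normal, and we compute its Fisher information. The local likelihood ratio is asymptotically a function of the largest eigenvalues of a family of entrywise transformed Gram matrices. This yields a spectral estimator of both mechanisms that attains the exact local minimax constant over delocalized spikes, and an optimal test for feedback. If the noise also satisfies a logarithmic Sobolev inequality, all models below the threshold with a uniformly random spike are mutually contiguous, so the threshold is sharp.
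\end{abstract}

\section{Introduction}

When many variables move together, one would like to know why. They may all respond to an outside factor, or each may respond to an average of the others. For an $M\times N$ data matrix, these explanations are the two spiked rectangular models of Jung, Chung and Lee \cite{JCL21}. Let $X$ have i.i.d.\ centered entries of variance $N^{-1}$, and let $u\in\R^M$ be a unit vector.
\begin{itemize}
\item \emph{Latent factor} (additive model): $Y=X+\sqrt\lambda\,uv^T$, where $v\sim\caN(0,I_N/N)$ is independent of $X$.
\item \emph{Feedback} (multiplicative model): $Y=(I+\lambda uu^T)^{1/2}X$. Equivalently, $Y=\beta uu^TY+X$ with $\beta=1-(1+\lambda)^{-1/2}$.
\end{itemize}
Both have population covariance $I+\lambda uu^T$, and for Gaussian $X$ they have the same law. For non-Gaussian $X$, it was shown in \cite{JCL21} that an entrywise transformation improves principal component analysis (PCA) in both models, and that the best transformation is different in each. The data therefore carry some information about the mechanism. This raises two questions when $M/N\to d_0\in(0,\infty)$ and $u$ is unknown.
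\begin{itemize}
\item How strong must the spike be for its mechanism to be identified?
\item When it is strong enough, what is the smallest possible error in measuring each mechanism, and does a spectral method attain it?
\end{itemize}
The second question goes beyond thresholds. It asks whether transformed PCA extracts all the information in the data at the scale $N^{-1/2}$, although the nuisance parameter $u$ cannot be estimated consistently.

\subsection{Main contributions}

We consider the model $Y=(I+\gamma uu^T)X+\sqrt\omega\,uv^T$ with unknown $\theta=(\gamma,\omega)$. The noise has a smooth symmetric density satisfying a Poincar\'e inequality, with Fisher information $F>1$ (Assumption \ref{as:noise}). The answers are expressed through the matrix
\begin{equation}\label{eq:Delta}
\Delta_\theta=\begin{pmatrix}2\gamma+(\gamma^2+\omega)F&\gamma\sqrt{F-1}\\ \gamma\sqrt{F-1}&0\end{pmatrix}.
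\end{equation}
We call $\theta$ \emph{supercritical} if $\tr\Delta_\theta^2>d_0$ and \emph{subcritical} if $\tr\Delta_\theta^2<d_0$.
\begin{itemize}
\item A supercritical model can be reliably distinguished from every other model. Under a logarithmic Sobolev inequality, any two subcritical models are mutually contiguous. Both statements hold for uniformly random $u$ (Theorem \ref{thm:threshold}). For the two models above with the same $\lambda$, the threshold is $\lambda F=\sqrt{d_0}$.
\item At every supercritical $\theta$, the model with uniformly random $u$ is locally asymptotically normal (LAN), with an explicit spectral central sequence and an explicit Fisher information (Theorem \ref{thm:LAN}). This is our main result.
\item A spectral estimator attains the resulting minimax bound for every spike with $\|u\|_\infty=o(N^{-1/4})$ (Theorem \ref{thm:est}). We deduce an optimal test of $\gamma=0$, and show that an unknown noise density costs arbitrarily little efficiency.
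\end{itemize}

The reason that feedback is visible is as follows. Write $Y=X+uz^T$ with $z=\gamma X^Tu+\sqrt\omega\,v$. Applying a function $f$ to the normalized entries multiplies the spike $uz^T$ by approximately $\E f'$. Improved PCA makes this factor as large as possible. We use, in addition, a function for which it is \emph{zero}. The resulting matrix does not feel the spike. If the noise is not Gaussian, it can still be correlated with $X$, and then it is correlated with $z$ precisely when $\gamma\ne0$. It acts as an instrumental variable built from the data.

The main difficulty is to show that no other statistic does better. Given $u$, the log-likelihood is a quadratic form in $u$ plus a remainder. The remainder has fluctuations of order one, the same order as the local log-likelihood ratio, so it cannot be discarded. We do not evaluate the integral over $u$. Instead, we integrate by parts in the posterior distribution. The remainder then enters through a single inner product, which vanishes by parity. Below the threshold, the same identity bounds the gradient of the log-likelihood ratio with respect to the data, and contiguity follows from the logarithmic Sobolev inequality.

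\subsection{Related works}

The transition of the largest eigenvalue was found in \cite{BBP}, and its supercritical fluctuations in real models are described in \cite{Paul,BY}. For Gaussian data, the likelihood ratio was analyzed below the transition by Onatski, Moreira and Hallin \cite{OMH}. Above the transition, Dharmawansa, Johnstone and Onatski \cite{DJO} proved LAN for the eigenvalues of Gaussian spiked $F$-ratios. Theirs is the closest predecessor of Theorem \ref{thm:LAN}. It relies on an exact eigenvalue density, which is unavailable here.

Entrywise transformations were introduced for Wigner models in \cite{LKZ,PWBM} and developed for rectangular models in \cite{JCL21,JCL23}. For additive models with non-Gaussian noise, the log-likelihood ratio against pure noise is asymptotically normal below the threshold; see \cite{CLL,CHL} for Wigner matrices and \cite{CL} for rectangular ones. Thus subcritical contiguity is not new when $\gamma=0$. We know of no earlier efficiency bound in the supercritical regime for non-Gaussian noise, even in the additive model.

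Separating feedback from common shocks is known in econometrics as the reflection problem \cite{Manski}. Non-Gaussianity has been used to separate causation from confounding in fixed dimension \cite{HSKP}, and instruments have been built from idiosyncratic shocks in \cite{GK}. Removing incidental parameters by averaging over a group appears in \cite{Moreira}. Transformations with $\E f'=0$ are familiar from message passing \cite{MP}. Our spectral likelihood has the form of a Thouless--Anderson--Palmer free energy \cite{TAP} for a rank-one spherical integral \cite{GM}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} defines the model and the transformed matrices. Section \ref{sec:main1} treats the threshold, and Section \ref{sec:main2} treats efficient inference. Section \ref{sec:concl} lists open problems. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

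\subsection{Definition of the model}

\begin{assump}\label{as:noise}
The variables $x_{ij}=\sqrt NX_{ij}$ are i.i.d.\ with variance $1$ and a non-Gaussian density $g$ such that:
\begin{enumerate}
\item $g$ is even, smooth and positive;
\item the first three derivatives of $h=-g'/g$ are bounded;
\item $g$ satisfies a Poincar\'e inequality, $\Var\varphi(x)\le C\,\E\varphi'(x)^2$.
\end{enumerate}
\end{assump}

We put $F=\E h(x)^2=\E h'(x)>1$. The logistic and hyperbolic secant densities satisfy the assumption. So does the sum of a Gaussian variable and an independent bounded symmetric one, such as the bimodal noise of \cite{JCL21}. The latter densities also satisfy a logarithmic Sobolev inequality \cite{Zim}.

\begin{defn}[Spiked rectangular matrix - mixed model]
For $\theta=(\gamma,\omega)\in\Theta:=(-1,\infty)\times[0,\infty)$ and a unit vector $u\in\R^M$, let $\p_{\theta,u}$ be the law of
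\[
Y=(I+\gamma uu^T)X+\sqrt\omega\,uv^T,
\]
where $v\sim\caN(0,I_N/N)$ is independent of $X$. Let $\p_\theta$ be the law of $Y$ when $u$ is independent of $(X,v)$ and uniform on the sphere. A sequence of spikes is \emph{delocalized} if $\|u\|_\infty=o(N^{-1/4})$.
\end{defn}

Throughout, $d:=M/N\to d_0\in(0,\infty)$ and $y_{ij}=\sqrt NY_{ij}$. The population covariance is $I+(2\gamma+\gamma^2+\omega)uu^T$, so it determines only one function of $\theta$. We write $\tr$ for traces of $2\times2$ matrices and $\Tr$ for the others.

\subsection{Transformed matrices}

Define $f=(f_1,f_2)^T$ and two $M\times N$ matrices by
\begin{equation}\label{eq:f}
f_1(x)=\frac{h(x)}{\sqrt F},\qquad f_2(x)=\frac{x-h(x)/F}{\sqrt{1-1/F}},\qquad (Z_k)_{ij}=\frac{f_k(y_{ij})}{\sqrt N}.
\end{equation}
The matrix $Z_1$ is the one used in \cite{JCL21} for the additive model. Since $\E[xh(x)]=1$, we have $\E ff^T=I$ and
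\begin{equation}\label{eq:mn}
m:=\E f'(x)=(\sqrt F,0)^T,\qquad n:=\E[xf(x)]=\big(1/\sqrt F,\sqrt{1-1/F}\big)^T.
\end{equation}
Moreover $h=m\cdot f$, $x=n\cdot f(x)$, and $\Delta_\theta=\gamma(mn^T+nm^T)+(\gamma^2+\omega)mm^T$. Set
\[
K_\theta=I+\Delta_\theta,\qquad W_\theta=I-K_\theta^{-1},\qquad D_\theta=\sum_{k,l=1}^2(W_\theta)_{kl}Z_kZ_l^T .
\]
The matrix $K_\theta$ is positive definite on the open set $\Theta_+=\{\gamma>-1,\ (1+\gamma)^2+\omega F>0\}$, which contains $\Theta$. When $\gamma\neq0$, the weight $W_\theta$ is indefinite.

\subsection{Contiguity}

A sequence of laws is contiguous to another if every sequence of events with vanishing probability under the second also has vanishing probability under the first. Two sequences can be \emph{reliably distinguished} if some test has Type-I and Type-II errors tending to $0$. Contiguity rules this out. We refer to \cite{vdV} for these notions and for LAN.

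\section{Main Result I - Distinguishing the Models}\label{sec:main1}

Let $\mu_1(\theta)$ be the largest eigenvalue of $D_\theta$. All our procedures derive from the \emph{spectral likelihood}
\begin{equation}\label{eq:ell}
\ell_N(\theta)=\frac12\max_{0\le p<1}\Big\{p\,\mu_1(\theta)+d\log(1-p)-\log\det(I+p\Delta_\theta)\Big\},\qquad\theta\in\Theta_+.
\end{equation}

\begin{thm}\label{thm:threshold}
Suppose that Assumption \ref{as:noise} holds, and let $\theta\ne\theta'$ be in $\Theta$.
\begin{enumerate}
\item If $\theta$ is supercritical, then $\p_\theta$ and $\p_{\theta'}$ are reliably distinguished by comparing $\ell_N(\theta)-\ell_N(\theta')$ with a small positive constant. The same test works for arbitrary delocalized spikes.
\item If $\theta$ and $\theta'$ are subcritical and $g$ satisfies a logarithmic Sobolev inequality, then $\p_\theta$ and $\p_{\theta'}$ are mutually contiguous.
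\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:threshold}.

\begin{cor}
Suppose that $g$ satisfies Assumption \ref{as:noise} and a logarithmic Sobolev inequality. Consider the additive and multiplicative models with the same $\lambda>0$ and a uniformly random spike. They can be reliably distinguished if $\lambda F>\sqrt{d_0}$, and they are mutually contiguous if $\lambda F<\sqrt{d_0}$.
\end{cor}

\begin{proof}
The additive model has $\tr\Delta^2=\lambda^2F^2$. The multiplicative model has $\lambda=2\gamma+\gamma^2$ with $\gamma>0$, so $\tr\Delta^2=\gamma^2(2+2F+4\gamma F+\gamma^2F^2)\le\lambda^2F^2$.
\end{proof}

\section{Main Result II - Efficient Inference}\label{sec:main2}

\subsection{Local asymptotic normality}

Let $\theta$ be supercritical, and write $\Delta=\Delta_\theta$ and $K=K_\theta$. The eigenvalues of $\Delta$ exceed $-1$, so the left side of
\begin{equation}\label{eq:q}
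(1-q)\tr\big[\Delta^2(I+q\Delta)^{-1}\big]=d_0
\end{equation}
decreases strictly from $\tr\Delta^2$ to $0$ on $[0,1]$. Let $q\in(0,1)$ be the solution, and put $R=(I+q\Delta)^{-1}$. For $t\in\R^2$, let $E=t\cdot\nabla_\theta\Delta_\theta$. We define the symmetric matrix $\caI_\theta$ by
\begin{equation}\label{eq:info}
t^T\caI_\theta t=\frac{q^2}{2}\tr(RERE)+\frac{q(1-q)}{2}\,\frac{\big(\tr R^2\Delta E\big)^2}{\tr R^2\Delta^2K}.
\end{equation}
It is positive definite, because $t\mapsto E$ is injective when $F>1$.

\begin{thm}\label{thm:LAN}
Suppose that Assumption \ref{as:noise} holds and $\theta\in\Theta$ is supercritical. Let $\theta_N\to\theta$, and let $t\in\R^2$ be such that $\theta_N$ and $\theta_N+t/\sqrt N$ lie in $\Theta$. Then, under $\p_{\theta_N}$,
\begin{align*}
\log\frac{\dd\p_{\theta_N+t/\sqrt N}}{\dd\p_{\theta_N}}
&=N\Big[\ell_N\big(\theta_N+t/\sqrt N\big)-\ell_N(\theta_N)\Big]+o_P(1)\\
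&=t\cdot\Lambda_N-\tfrac12t^T\caI_\theta t+o_P(1),
\end{align*}
where $\Lambda_N=\sqrt N\,\nabla\ell_N(\theta_N)\Rightarrow\caN(0,\caI_\theta)$.
\end{thm}

The likelihood ratio on the left is that of the entire matrix $Y$. The theorem includes the purely additive and the purely multiplicative model. We prove it in Appendix \ref{app:LAN} by showing that the exact score is close to the gradient of $N\ell_N$. The normality of $\Lambda_N$ then follows from contiguity.

\begin{rem}
If $u$ were known, the information would be $\frac12\tr(K^{-1}E)^2$ (see Lemma \ref{lem:score}). This is \eqref{eq:info} with $q=1$, so \eqref{eq:info} gives the exact cost of not knowing $u$. Near the threshold, $q\to0$, and the two eigenvalues of $\caI_\theta$ vanish at the different rates $q$ and $q^2$.
\end{rem}

\subsection{Efficient estimation}

Fix a compact set $\caT\subset\Theta_+$ with $\theta$ in its interior, and let $\wh\theta$ maximize $\ell_N$ over $\caT$. This is a two-dimensional search, with one largest eigenvalue computed at each point.

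\begin{thm}\label{thm:est}
Suppose that Assumption \ref{as:noise} holds and $\theta\in\Theta$ is supercritical.
\begin{enumerate}
\item For every $\theta_N\to\theta$ in $\Theta$ and every delocalized sequence of spikes,
\[
\sqrt N(\wh\theta-\theta_N)\Rightarrow\caN(0,\caI_\theta^{-1})\qquad\text{under }\p_{\theta_N,u}.
\]
\item Let $\omega>0$ and $\frac14<\phi<\frac12$. Let $\mathcal L\ge0$ be a bounded, continuous, even loss with convex sublevel sets. Then
\[
\lim_{c\to\infty}\liminf_{N\to\infty}\ \inf_{\wt\theta}\ \sup_{|\theta'-\theta|\le c/\sqrt N}\ \sup_{\|u\|_\infty\le N^{-\phi}}\E_{\theta',u}\,\mathcal L\big(\sqrt N(\wt\theta-\theta')\big)=\E\,\mathcal L\big(\caN(0,\caI_\theta^{-1})\big),
\]
where the infimum is over all estimators. The bound is attained by $\wh\theta$.
\end{enumerate}
\end{thm}

The estimator does not use a prior on $u$. The proofs of this theorem and of the next two corollaries are in Appendix \ref{app:est}.

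\subsection{Testing for feedback}

At $\gamma=0$, the efficient score for $\gamma$ leads to Algorithm \ref{alg}, which does not require the signal-to-noise ratio.

\begin{algorithm}[h]
\caption{Test of $\boldsymbol H_0:\gamma=0$ against $\boldsymbol H_1:\gamma>0$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data $Y$, noise density $g$, level $\alpha$
\STATE $Z_1,Z_2\gets$ the matrices in \eqref{eq:f}
\STATE $\wh u,\wh v\gets$ top singular vectors of $Z_1$, with $\ip{\wh u}{Z_1\wh v}>0$
\STATE $T\gets\sqrt N\,\ip{\wh u}{Z_2\wh v}$
\STATE Reject $\boldsymbol H_0$ if $T$ exceeds the upper $\alpha$-quantile of $\caN(0,1)$
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:test}
Suppose that Assumption \ref{as:noise} holds and $\bar\lambda:=\omega F>\sqrt{d_0}$. Let $\theta_N=(t/\sqrt N,\ \omega+s/\sqrt N)$. For a uniformly random spike, and for every delocalized sequence of spikes,
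\[
T\Rightarrow\caN\big(t\sqrt{\caI_*},\,1\big),\qquad \caI_*=\frac{(F-1)(\bar\lambda^2-d_0)^2}{\bar\lambda^3(1+\bar\lambda)(\bar\lambda+d_0)}.
\]
If a test has asymptotic level $\alpha$ under $\p_{(0,\omega+s'/\sqrt N)}$ for all $s'$, then its asymptotic power against $\p_{\theta_N}$, $t>0$, is at most that of Algorithm \ref{alg}.
\end{cor}

\subsection{Unknown noise density}

Let $\varphi=(\varphi_1,\dots,\varphi_\nu)^T$ be a fixed list of linearly independent odd functions whose first three derivatives are bounded, with $\varphi_1(x)=x$. The projection of $h$ on their span in $L^2(g)$, and its squared norm, are
\[
h_\nu=(\E\varphi')^T(\E\varphi\varphi^T)^{-1}\varphi,\qquad F_\nu=(\E\varphi')^T(\E\varphi\varphi^T)^{-1}\E\varphi'.
\]
As in score matching \cite{Hyv}, replace these expectations by averages over the entries $y_{ij}$. Use the results in place of $h$ and $F$ to construct an estimator $\wh\theta_\nu$.

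\begin{cor}\label{cor:adapt}
Suppose that Assumption \ref{as:noise} holds, that $F_\nu>1$, and that $\theta$ is supercritical with $F_\nu$ in place of $F$. Then Theorem \ref{thm:est}(1) holds for $\wh\theta_\nu$, with $F_\nu$ in place of $F$ in $\caI_\theta$.
\end{cor}

If $\varphi_2,\varphi_3,\dots$ run through the functions $\sin(rx)$ with rational $r>0$, then $F_\nu\to F$. For every supercritical $\theta$, the limiting covariance of $\wh\theta_\nu$ therefore tends to $\caI_\theta^{-1}$ as $\nu\to\infty$.

\section{Conclusion and Future Works}\label{sec:concl}

For smooth symmetric non-Gaussian noise, the mechanism of a supercritical spike can be estimated at the parametric rate, and two entrywise transformations followed by PCA attain the minimax constant. Several cases remain open. We have not determined the information on the critical curve $\tr\Delta_\theta^2=d_0$, where the two vanishing rates of $\caI_\theta$ suggest two different critical scales. Our contiguity proof needs a logarithmic Sobolev inequality, and our parity argument needs symmetric noise. Higher rank and non-Gaussian factors are also natural next steps.

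\appendix

\section{Spectrum of the transformed matrices}\label{app:spec}

\subsection{Preliminaries}

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $\zeta\prec\zeta'$, or $\zeta=O_\prec(\zeta')$, if $|\zeta|\le N^\epsilon\zeta'$ w.o.p.\ for every $\epsilon>0$. Such bounds pass to expectations and conditional expectations for variables with polynomially bounded moments. In this appendix, a random $o(1)$ is smaller than any fixed $\epsilon>0$ w.o.p.

The true parameter is a sequence $\theta_N\to\theta$ in $\Theta$, and the spike is delocalized. Put $\delta=\|u\|_\infty^2$, so $M^{-1}\le\delta=o(N^{-1/2})$. For a uniformly random spike we condition on $u$, and then $\delta\prec N^{-1}$.

Given $u$, the columns of $\sqrt NY$ are i.i.d.\ copies of
\[
y=x+zu,\qquad z=\gamma\ip ux+\sqrt\omega\,w,\qquad w\sim\caN(0,1).
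\]
Let $\xi$ be the $M\times2$ matrix with rows $f(y_i)^T$. A \emph{Gaussian column} is $\xi^G+uu^T\xi^G(K_{\theta_N}^{1/2}-I)$, where $\xi^G$ has i.i.d.\ standard normal entries. A \emph{hybrid} is obtained by replacing any deterministic subset of $\xi_1,\dots,\xi_N$ by independent Gaussian columns. The results of this appendix hold uniformly over hybrids. They use only that $f$ is odd with three bounded derivatives, that $\E ff^T=I$, and \eqref{eq:mn}.

\begin{lem}\label{lem:col}
Let $b,b'$ be unit vectors and $A$ a matrix, all deterministic. For either kind of column:
\begin{enumerate}
\item[(a)] $\|\xi^Tb\|_{L^p}\le C_p$ and $\|\xi^TA\xi-\E\xi^TA\xi\|_{L^p}\le C_p\|A\|_F$.
\item[(b)] $\E[\xi^Tbb'^T\xi]=\ip b{b'}I+\ip bu\ip{b'}u\Delta_{\theta_N}+O(\delta)$.
\item[(c)] If $\|A\|\le1$, then $\E\big[(\xi^Tb)_k(\xi^Tb')_l\,(\xi^TA\xi-\Tr A\cdot I)\big]=o(\sqrt N)$.
\item[(d)] For vectors $b_i$ with bounded norms and $\|b_i\|_\infty\to0$, each joint moment of the $\xi^Tb_i$ is the same for the two kinds of column, up to $o(1)$.
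\end{enumerate}
\end{lem}

\begin{proof}
For Gaussian columns (a)--(c) are standard, so consider an original column. It is a centered Lipschitz function of $(x,w)$. The Poincar\'e inequality tensorizes and implies $\|\varphi-\E\varphi\|_{L^p}\le C_p\|\nabla\varphi\|_{L^p}$ for $p\ge2$. This gives (a), first for linear and then for quadratic forms.

Since $f''$ is odd, Taylor expansion gives, in every $L^p$,
\begin{equation}\label{eq:lin}
\xi^Tb=\Big[\sum_ib_if(x_i)+mz\ip bu\Big]+z\sum_ib_iu_i\big(f'(x_i)-m\big)+O(\delta).
\end{equation}
The bracket has exactly the covariance in (b). The second term is $O(\sqrt\delta)$ in $L^p$. Its covariance with a bracket is the expectation of a product of three centered sums of independent terms. Only equal indices contribute, so it is $O(\delta)$. This proves (b). In (d), each bracket is a Gaussian variable plus a sum of independent terms with vanishing coefficients, so its higher cumulants vanish in the limit.

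For (c), note that $\E\xi^TA\xi=\Tr A\cdot I+O(N\delta)$ by (b), so it suffices to bound a covariance. By (a), we may replace $\xi^Tb$ and $\xi^Tb'$ by their brackets. Let $\xi^0$ and $\xi^1$ have rows $f(x_i)^T$ and $f'(x_i)^T$. Then $\xi=\xi^0+z\diag(u)\xi^1+O(z^2\sqrt\delta)$ in Frobenius norm. The form $(\xi^0)^TA\diag(u)\xi^1$ is centered by parity, and it is $O(1)$ in $L^p$ by the Poincar\'e inequality. Hence $\xi^TA\xi=(\xi^0)^TA\xi^0+o(\sqrt N)$ in $L^p$. Finally, expanding in independent coordinates shows that the covariance of $(\xi^0)^TA\xi^0$ with a product of two brackets is $O(\|A\|)$.
\end{proof}

\subsection{The largest eigenvalue}

Let $W<I$ be a symmetric $2\times2$ matrix. It may also be replaced by a sequence converging to it. Put $D=N^{-1}\sum_j\xi_jW\xi_j^T$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its top unit eigenvector by $e$. Let $G(\zeta)=(\zeta-D)^{-1}$, and let $G^\perp(\zeta)$ be its restriction to $e^\perp$, extended by zero. For $\tau>0$ with $\tau W<I$, define
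\[
B_\tau=(I-\tau W)^{-1}-I,\qquad\psi(\tau)=\frac{d_0+\tr B_\tau}{\tau}.
\]
The function $\tau^2\psi'(\tau)=\tr B_\tau^2-d_0$ is nondecreasing. Thus $\psi$ decreases on an interval $(0,\tau_c)$, possibly infinite, and increases afterwards. Put $\mu_+=\inf\psi$. We use two known results.

\begin{itemize}
\item Suppose all entries of the $\xi_j$ are i.i.d.\ standard normal. Then $N^{-1}\Tr G(\zeta)$ converges to the unique root $\tau(\zeta)$ of $\psi(\tau)=\zeta$ with $\operatorname{Im}\tau\operatorname{Im}\zeta<0$. On $(\mu_+,\infty)$ this function extends to the inverse of $\psi|_{(0,\tau_c)}$, and $\mu_1\le\mu_++o(1)$. See \cite{SC,FJ}, which allow weights of both signs.
\item Let $\Xi$ be a symmetric matrix of size $n_0$ that is a deterministic matrix plus independent centered summands of norm at most $b_*$. Let $\Xi^G$ be Gaussian with the same mean and covariance. Put $\sigma_0^2=\|\E(\Xi-\E\Xi)^2\|$ and $\sigma_*^2=\sup_{\|b\|=\|b'\|=1}\Var\ip b{\Xi b'}$. With probability at least $1-n_0e^{-t}$, the spectra of $\Xi$ and $\Xi^G$ are within Hausdorff distance $C(\sigma_*t^{1/2}+b_*^{1/3}\sigma_0^{2/3}t^{2/3}+b_*t)$ \cite{BvH}.
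\end{itemize}

\begin{lem}\label{lem:spec}
\begin{enumerate}
\item[(a)] W.o.p., $\|Z_k\|\le C$ and $\mu_2\le\mu_++o(1)$.
\item[(b)] Suppose $\tr\Delta_\theta B_\tau=d_0$ has a root $\tau\in(0,\tau_c)$. Then, w.o.p.,
\[
\mu_1=\psi(\tau)+o(1),\quad|\ip eu|\ge c,\quad\|e\|_\infty=o(1),\quad\wh\tau:=N^{-1}\Tr G^\perp(\mu_1)=\tau+o(1).
\]
If there is no such root, then $\mu_1\le\mu_++o(1)$.
\item[(c)] If there is a root and $\delta\prec N^{-1}$, then with probability tending to $1$,
\[
N^{-1}\Tr Z_k^TG^\perp(\mu_1)Z_l=\wh\tau\,(I+B_{\wh\tau})_{kl}+O(N^{-3/4}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $Q_k=(f_k(x_{ij}))/\sqrt N$, using $\xi^G$ in the Gaussian columns. Let $D^0$ be $D$ with $Q_k$ in place of $Z_k$. After a rotation in $\R^2$, assume $W=\diag(w_1,w_2)$. With the convention $\operatorname{sgn}0=1$, the matrix $\zeta-D^0$ is a Schur complement of
\[
\Xi=\begin{pmatrix}\zeta I&\sqrt{|w_1|}\,Q_1&\sqrt{|w_2|}\,Q_2\\ \sqrt{|w_1|}\,Q_1^T&(\operatorname{sgn}w_1)I&0\\ \sqrt{|w_2|}\,Q_2^T&0&(\operatorname{sgn}w_2)I\end{pmatrix}.
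\]
This is a sum of independent matrices indexed by $(i,j)$. Truncate the entries symmetrically at $\log^2N$. This has no effect w.o.p., and changes the covariances by less than any power of $N$. Then $\sigma_0=O(1)$ and $\sigma_*,b_*\prec N^{-1/2}$. In $\Xi^G$ the two blocks are independent, so for real $\zeta\ge\mu_++\epsilon$ in a bounded set its inverse is bounded w.o.p. Applying \cite{BvH} with $t=\log^2N$ on a finite net of $\zeta$ gives $D^0\le\mu_++o(1)$. The same result bounds $\|Q_k\|$, and the norms of the similar matrices built from $f_k'-m_k$ and $f_k''$.

With $\mathbf z=(z_j)/\sqrt N$, the original columns satisfy
\begin{equation}\label{eq:ZQ}
\|Z_k-Q_k-m_ku\mathbf z^T\|\prec\sqrt\delta .
\end{equation}
Indeed, the first-order error is $N^{-1/2}\diag(u)\,(f_k'(x_{ij})-m_k)\diag(z_j)$, and the second-order error has Frobenius norm $O_\prec(\sqrt\delta)$. Hence the compression of $D$ to $u^\perp$ is at most $\mu_++o(1)$, and (a) follows by interlacing. It also follows that
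\begin{equation}\label{eq:overlap}
\mu_1\ge\mu_++\epsilon\quad\text{implies}\quad|\ip eu|\ge c(\epsilon).
\end{equation}

(b) Fix a nonreal $\zeta$. Let $G^{(j)}$ be the resolvent without column $j$, and put $\Gamma_j=N^{-1}\xi_j^TG^{(j)}\xi_j$ and $U_j=N^{-1}\xi_j^TG\xi_j$. The resolvent identity gives
\begin{equation}\label{eq:wood}
\xi_j^TG=(I-\Gamma_jW)^{-1}\xi_j^TG^{(j)},\qquad(I-\Gamma_jW)^{-1}=I+U_jW .
\end{equation}
In particular, these inverses are bounded w.o.p. Let $\tau_N=N^{-1}\Tr G$, and let $\varepsilon_j$ be $\Gamma_j$ minus its expectation over column $j$. By Lemma \ref{lem:col}, $\Gamma_j=\tau_NI+\varepsilon_j+O(\delta)$ and $\varepsilon_j\prec N^{-1/2}$. Expanding $U_j=(I-\Gamma_jW)^{-1}\Gamma_j$, we get
\begin{equation}\label{eq:avg}
U:=\frac1N\sum_jU_j=\tau_N(I+B_{\tau_N})+(I+B_{\tau_N})\Big(\frac1N\sum_j\varepsilon_j\Big)(I+B_{\tau_N})+O_\prec(\delta).
\end{equation}
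Since $\zeta\tau_N-d=\tr WU$, it follows that $\tau_N=\tau(\zeta)+o(1)$.

Let $b$ be a unit vector. Removing one column changes $\ip b{Gu}$ by $O_\prec(N^{-1})$. By Burkholder's inequality, $\ip b{Gu}$ is within $O_\prec(N^{-1/2})$ of its mean. Take expectations in $\zeta\ip b{Gu}-\ip bu=\ip b{DGu}$, and use \eqref{eq:wood} and Lemma \ref{lem:col}(b). With $\tau=\tau(\zeta)$, this gives
\[
d_0\,\E\ip b{Gu}=\ip bu\big(\tau+\tr(\Delta_\theta B_\tau)\,\E\ip u{Gu}\big)+o(1),
\]
uniformly in $b$. Choosing $b=u$ and then the coordinate vectors, we find
\[
\ip u{Gu}=\frac{\tau}{d_0-\tr\Delta_\theta B_\tau}+o(1),\qquad\|Gu\|_\infty=o(1).
\]
Thus the limiting spectral measure of $u$ charges $(\mu_+,\infty)$ exactly at the points $\psi(\tau)$ for which $\tau$ is a root. Together with (a) and \eqref{eq:overlap}, this proves the claims on $\mu_1$, $\ip eu$ and $\wh\tau$. Linear combinations of the functions $(\zeta-x)^{-1}$ are dense in $C_0(\R)$, so $\|ee^Tu\|_\infty=o(1)$ as well.

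(c) For $j\ne j'$, let $\varepsilon_j^{(j')}$ be $\varepsilon_j$ with column $j'$ also removed. The change in the resolvent has bounded Frobenius norm, so $\varepsilon_j-\varepsilon_j^{(j')}=O(N^{-1})$ in $L^2$. Entrywise,
\[
\E\,\varepsilon_j\bar\varepsilon_{j'}=\E\big(\varepsilon_j-\varepsilon_j^{(j')}\big)\big(\bar\varepsilon_{j'}-\bar\varepsilon_{j'}^{(j)}\big)=O(N^{-2}).
\]
Hence $N^{-1}\sum_j\varepsilon_j=O(N^{-1})$ in $L^2$. Let $\mathcal R(\zeta)$ be $U(I-\tau_NW)-\tau_NI$, computed with $G^\perp$ in place of $G$. This replacement costs $O(N^{-1})$ away from the real axis. By \eqref{eq:avg}, $\E\|\mathcal R\|\le N^{-1+\epsilon}$ uniformly on compact sets of nonreal $\zeta$.

W.o.p., $\mathcal R$ is analytic and bounded on a fixed closed disc centered at $\lim\mu_1$. Remove two short arcs near the real axis from its boundary, so that the rest has harmonic measure at least $0.9$ as seen from $\mu_1$. With probability tending to $1$, the average of $\|\mathcal R\|$ over the rest is at most $N^{-0.9}$. Subharmonicity of $\log\|\mathcal R\|$ and Jensen's inequality give $\mathcal R(\mu_1)=O(N^{-0.81})$.
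\end{proof}

\subsection{The limit of the spectral likelihood}

\begin{lem}\label{lem:ell}
There is a continuous function $\ell\ge0$ such that $\ell_N=\ell+o(1)$ uniformly on compact subsets of $\Theta_+$. If $\theta$ is not supercritical, then $\ell\equiv0$. If $\theta$ is supercritical, then $\theta$ is the unique maximizer of $\ell$, the convergence holds in $C^2$ near $\theta$, and $\nabla^2\ell(\theta)=-\caI_\theta$.
\end{lem}

\begin{proof}
Write $\Delta=\Delta_\theta$, and let $W=W_{\theta'}$, $\Delta'=\Delta_{\theta'}$ and $R'=(I+p\Delta')^{-1}$. Then
\begin{equation}\label{eq:B}
I+B_{1-p}=K_{\theta'}R',\qquad B_{1-p}=(1-p)\Delta'R'.
\end{equation}
With $d_0$ in place of $d$, the $p$-derivative of the expression in \eqref{eq:ell} is $\mu_1-\psi(1-p)$. Its only possible local maxima are therefore $p=0$ and the zero of this derivative with $1-p<\tau_c$. By Lemma \ref{lem:spec}, $\ell_N(\theta')$ converges. The convergence is locally uniform, since $\ell_N$ has a bounded local Lipschitz constant w.o.p. Either $\ell(\theta')=0$, or the limiting maximizer $p\in(0,1)$ satisfies
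\begin{equation}\label{eq:p}
\lim\mu_1=\frac{d_0}{1-p}+\tr\Delta'R',\qquad(1-p)\tr\Delta\Delta'R'=d_0 .
\end{equation}
In the second case, substitution gives
\begin{equation}\label{eq:dec}
2\ell(\theta')=\Phi(p)-\Big(\tr\big[R'(I+p\Delta)-I\big]-\log\det\big[R'(I+p\Delta)\big]\Big),
\end{equation}
where
\[
\Phi(p)=d_0p+d_0\log(1-p)+p\tr\Delta-\log\det(I+p\Delta).
\]
The term subtracted in \eqref{eq:dec} is nonnegative, and it vanishes only if $\Delta'=\Delta$. Also,
\[
\Phi(0)=0,\qquad\Phi'(p)=\frac p{1-p}\Big((1-p)\tr\big[\Delta^2(I+p\Delta)^{-1}\big]-d_0\Big).
\]
If $\theta$ is not supercritical, then $\Phi\le0$, and hence $\ell\equiv0$.

Suppose $\theta$ is supercritical. Then $\Phi$ has its unique maximum at $q$, and $\Phi(q)>0$. For $\theta'=\theta$, the number $\tau=1-q$ is a root in Lemma \ref{lem:spec}(b). Indeed, $0<(1-q)R<I$, so $\tr B_\tau^2<\tr\Delta B_\tau=d_0$. Thus $2\ell(\theta)=\Phi(q)$, and $\theta$ is the unique maximizer.

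For $\theta'$ near $\theta$, the eigenvalue $\mu_1(\theta')$ is isolated and the maximum in \eqref{eq:ell} is nondegenerate. Therefore $\ell_N$ has bounded derivatives of each order w.o.p., which gives the $C^2$ convergence. Put $E=\Delta'-\Delta$ and $\kappa=\tr R^2\Delta^2K$. From \eqref{eq:p},
\[
p-q=\frac{1-q}\kappa\tr R^2\Delta E+O(\|E\|^2),\qquad\Phi''(q)=-\frac{q\kappa}{1-q}.
\]
The term subtracted in \eqref{eq:dec} is $\frac{q^2}2\tr(RERE)+O(\|E\|^3)$. Hence $2\ell(\theta)-2\ell(\theta')$ equals the right side of \eqref{eq:info} up to $O(\|E\|^3)$.
\end{proof}

Let a dot denote a directional derivative in the parameter, and let $\wh p$ be the maximizer in \eqref{eq:ell}. Near a supercritical $\theta$, the envelope theorem gives
\begin{equation}\label{eq:grad}
\dot\ell_N=\frac{\wh p}2\Big(\dot\mu_1-\tr\big[(I+\wh p\Delta)^{-1}\dot\Delta\big]\Big),\qquad\dot\mu_1=\ip e{\dot De}.
\end{equation}

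\section{Identities for the posterior}\label{app:post}

In Appendices \ref{app:post}--\ref{app:LAN} the spike is uniformly random unless stated otherwise. The matrices $\Delta,K,W,D$ are evaluated at the true parameter.

\subsection{Derivatives of the likelihood}

Put $\beta=\gamma/(1+\gamma)$ and $\sigma=\omega/(1+\gamma)^2$. Solving for $x$ in terms of $(y,w)$ shows that one column has density
\begin{equation}\label{eq:dens}
p_\theta(y|u)=(1-\beta)\,\E_w\prod_ig(y_i-u_iz),\qquad z=\beta\ip uy+\sqrt\sigma\,w .
\end{equation}
Inverting $K=(I+\gamma mn^T)(I+\sigma mm^T)(I+\gamma nm^T)$, we find
\begin{equation}\label{eq:W}
W=\frac{\beta(mn^T+nm^T)+\sigma mm^T-\beta^2Fnn^T}{1+\sigma F},\qquad\det K=\frac{1+\sigma F}{(1-\beta)^2}.
\end{equation}
For one column, with $h$ acting coordinatewise, define
\[
a=\xi^Tu,\quad H=\ip u{h(x)},\quad J=\sum_iu_i^2h'(x_i),\quad\rho=h(y)-h(x)-Fzu,\quad\eta=\ip u\rho .
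\]
Then $n\cdot a=\ip uy$ and $m\cdot a=H+Fz+\eta$. The function $\chi=h'-F$ is even and centered, and
\begin{equation}\label{eq:rho}
\rho_i=zu_i\chi(x_i)+\tfrac12z^2u_i^2h''(x_i)+O(|zu_i|^3).
\end{equation}
In particular, $\eta\prec N^{-1/2}$. Also $J-F\prec N^{-1/2}$.

Let a bar denote conditional expectation given $(u,y)$. Gaussian integration by parts in $w$ gives
\begin{equation}\label{eq:ibp}
\overline{(z-\beta\,n\cdot a)\varphi(z)}=\sigma\,\overline{H\varphi(z)+\varphi'(z)} .
\end{equation}
Taking $\varphi=1$ and solving two linear equations, we obtain
\begin{equation}\label{eq:zH}
\bar z=z_a-\frac{\sigma\bar\eta}{1+\sigma F},\quad\bar H=H_a-\frac{\bar\eta}{1+\sigma F},\qquad z_a:=\frac{(\beta n+\sigma m)\cdot a}{1+\sigma F},\quad H_a:=\frac{(m-\beta Fn)\cdot a}{1+\sigma F}.
\end{equation}

\begin{lem}\label{lem:score}
Let $p_\theta(Y|u)$ be the product of the column densities.
\begin{enumerate}
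\item[(a)] Let $S=\frac{\sqrt N}2\big(\ip u{\dot Du}-\tr\dot WK\big)$. Then $N^{-1/2}\,\dot p_\theta(Y|u)/p_\theta(Y|u)-S\to0$ in $L^2$. For any bounded deterministic matrix in place of $\dot W$, the variable $S$ is bounded in every $L^p$.
\item[(b)] Up to a multiple of $u$, we have $\nabla_u\log p_\theta(Y|u)=NDu+\sqrt N\,\E[r\,|\,u,Y]$, where
\[
r=-r^{(1)}-(c_1Z_1+c_2Z_2)r^{(2)}+O_\prec(N^{-1/2})
\]
in Euclidean norm. Here $c_1,c_2$ are bounded constants, and
\[
r^{(1)}_i=\frac{u_i}{\sqrt N}\sum_j\chi(x_{ij})z_j^2,\qquad r^{(2)}_j=z_j\sum_i\chi(x_{ij})u_i^2 .
\]
Moreover $\|(\eta_j)_j-r^{(2)}\|\prec N^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:dens} and the heat equation, the scores of one column are
\[
\partial_\beta\log p_\theta=(n\cdot a)\bar H-\frac1{1-\beta},\qquad\partial_\sigma\log p_\theta=\tfrac12\,\overline{H^2-J}.
\]
The second derivative is one-sided at $\sigma=0$. Both scores are centered given $u$. At fixed $(u,y)$ we have $\partial_zH=-J$. Use \eqref{eq:ibp} with $\varphi=H$, together with $H=m\cdot a-Fz-\eta$. This gives
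\[
\overline{H^2-J}=H_a\bar H-\frac{\bar J+\overline{H\eta}}{1+\sigma F}.
\]
Up to $O_\prec(N^{-1/2})$, the two scores are therefore $(n\cdot a)H_a-(1-\beta)^{-1}$ and $\frac12\big(H_a^2-F/(1+\sigma F)\big)$. By \eqref{eq:W}, these are the derivatives of $\frac12(a^TWa-\log\det K)$. They thus have the form $\frac12\tr\dot W(aa^T-K)$, whose mean is $O(\delta)$ by Lemma \ref{lem:col}(b). Both claims follow on summing over the conditionally independent columns.

(b) The $u$-gradient for one column is the conditional expectation of
\[
zh(x)+\beta Hy=\xi\,(zm+\beta Hn)-z\rho-Fz^2u .
\]
By \eqref{eq:W}, $z_am+\beta H_an=Wa$. Also $\sum_j\xi_jWa_j=NDu$. By \eqref{eq:zH}, the identity holds with
\[
r=-\sum_kc_kZ_k(\eta_j)_j-N^{-1/2}\sum_jz_j\rho_j,\qquad(c_1,c_2)^T=\frac{\sigma m+\beta n}{1+\sigma F}.
\]
Now insert \eqref{eq:rho}. Its first term gives $r^{(2)}$ and $r^{(1)}$. The other terms contribute $O_\prec(N^{-1/2})$, because $\sum_iu_i^3h''(x_{ij})\prec N^{-1}$ and $\|(h''(x_{ij}))\|\prec\sqrt N$.
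\end{proof}

Let $V$ be a smooth tangent vector field on the sphere, possibly depending on $Y$. Integration by parts in the posterior of $u$ yields our basic identity,
\begin{equation}\label{eq:ward}
\E\Big[\dv V(u)+N\ip{V(u)}{Du}+\sqrt N\ip{V(u)}r\ \Big|\ Y\Big]=0 .
\end{equation}

\subsection{The remainder}

Call a sequence of variables $\zeta\ge0$ \emph{essentially bounded} if $\E(\zeta-C_0)_+^2\to0$ for some constant $C_0$. This property is preserved by sums and by conditional expectations.

\begin{lem}\label{lem:tree}
The variables $\|r\|$, $\|(\eta_j)_j\|$ and $(\sum_{ij}u_i^4z_j^4)^{1/2}$ are essentially bounded. For every fixed product $P$ of matrices $Z_kZ_l^T$, including the empty product, $\ip{Pu}r\to0$ in probability.
\end{lem}

\begin{proof}
We use sums over trees, as in \cite{BLM}. Take a finite tree with $\nu$ edges, whose vertices are alternately of row and column type. Attach a centered function of polynomial growth to each edge. Attach a power of $\sqrt Nu_i$ to each row vertex, and a power of $w_j$ to each column vertex. Assign indices to the vertices in all ways, evaluate the function on an edge $(i,j)$ at $x_{ij}$, and sum the products. The \emph{tree sum} is $N^{-1-\nu/2}$ times the result.

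A term has nonzero expectation only if each pair $(i,j)$ that it uses occurs at least twice. Its image is then a connected graph with at most $\nu/2$ edges and $\nu/2+1$ vertices. Thus the mean is bounded, and up to $o(1)$ only terms using each pair exactly twice contribute. In the second moment, the terms whose two images share a vertex have at most $\nu+1$ vertices, and contribute $O(N^{-1})$. The other terms factorize up to $o(1)$, since finitely many coordinates of $\sqrt Nu$ are asymptotically independent in moments. Hence the variance tends to $0$.

Suppose that exactly one edge carries an even function and all the others carry odd functions. In each leading term, the even function is paired with an odd one, and their product has mean zero. Such a tree sum tends to $0$ in $L^2$.

Recall that $z_j=\gamma N^{-1/2}\sum_ix_{ij}(\sqrt Nu_i)+\sqrt\omega\,w_j$. The quantities $\|r^{(1)}\|^2$, $\|r^{(2)}\|^2$, $N\sum_iu_i^4$ and $N^{-1}\sum_jz_j^4$ are therefore finite combinations of tree sums. This proves the first claim.

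By \eqref{eq:ZQ}, the vectors $Pu$ and $Z_k^TPu$ are, up to $o_P(1)$ in norm, finite combinations with tight coefficients of alternating products of the $Q_k$ and $Q_l^T$ applied to $u$ or $\mathbf z$. The inner product of such a vector with $r^{(1)}$ or $r^{(2)}$ is a combination of tree sums in which $\chi$ occurs once and all other functions are odd. This proves the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

By Lemma \ref{lem:ell}, for delocalized spikes the limit of $\ell_N(\theta)-\ell_N(\theta')$ is positive when the true parameter is the supercritical $\theta$. It is nonpositive when the true parameter is $\theta'$. This proves the first part.

For the second part, it suffices to compare a subcritical $\p_\theta$ with the pure noise law $\p_0$. Regard $L=\dd\p_\theta/\dd\p_0$ as a function of $(y_{ij})$. We claim that
\begin{equation}\label{eq:gradL}
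\|\nabla\log L\|\text{ is essentially bounded under }\p_\theta .
\end{equation}

Let $\Pi=\E[uu^T|Y]$. The field $V(u)=(b-\ip buu)\ip{b'}u$ has divergence $\ip b{b'}-M\ip bu\ip{b'}u$. Put $S'=\sqrt N(\ip u{Du}-\tr\Delta)$. Since $WK=\Delta$, Lemma \ref{lem:score}(a) shows that $S'$ is bounded in every $L^p$. Applying \eqref{eq:ward} for all $b,b'$ gives
\begin{equation}\label{eq:Pi}
(d+\tr\Delta-D)\,\Pi=\frac1NI+\frac1{\sqrt N}\E\big[(I-uu^T)ru^T-S'uu^T\,\big|\,Y\big].
\end{equation}
We have $B_1=\Delta$, so $\tau_c>1$ and $d_0+\tr\Delta=\psi(1)>\mu_+$. By the Cauchy--Schwarz inequality, $\tr\Delta B_\tau<d_0$ on $(0,\tau_c)$. By Lemma \ref{lem:spec}(b), the first factor in \eqref{eq:Pi} therefore has a bounded inverse w.o.p. On this event,
\[
\sqrt N\|\Pi\|_F\le C\Big(1+\E\big[\|r\|\,\big|\,Y\big]+\big\|\E[S'uu^T|Y]\big\|_F\Big).
\]
In particular $\|\Pi\|_F\to0$ in $L^2$. For each $\kappa>0$, the last term is at most $\kappa\|\Pi\|_F+\E[|S'|\mathbf 1_{|S'|>\kappa}|Y]$, so it also tends to $0$ in $L^2$. Hence $\sqrt N\|\Pi\|_F$ is essentially bounded.

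Differentiating \eqref{eq:dens} in $y$, we get
\begin{align*}
\partial_{ij}\log L&=\E\big[h(y_{ij})-h(x_{ij})+\beta u_iH_j\,\big|\,Y\big]\\
&=\E\big[u_i\big(h'(y_{ij})\bar z_j+\beta\bar H_j\big)+O(u_i^2z_j^2)\,\big|\,Y\big].
\end{align*}
Note that $\E[u_i(a_j)_k|Y]=\sqrt N(\Pi Z_k)_{ij}$. By \eqref{eq:zH} and the boundedness of $h'$,
\[
\|\nabla\log L\|\le C\sum_k\sqrt N\|\Pi Z_k\|_F+C\,\E\Big[\|(\eta_j)_j\|+\Big(\sum_{ij}u_i^4z_j^4\Big)^{1/2}\ \Big|\ Y\Big].
\]
Lemma \ref{lem:tree} now gives \eqref{eq:gradL}.

The logarithmic Sobolev inequality tensorizes, so $\E_\theta\log L\le C\,\E_\theta\|\nabla\log L\|^2=O(1)$. Bounded relative entropy implies that $\p_\theta$ is contiguous to $\p_0$. Since $\p_\theta(L\ge\frac12)\ge\frac12$, we also get $\p_0(L\ge\frac12)\ge c>0$.

For the converse we bound the lower tail of $\log L$ by concentration, in the spirit of Talagrand's treatment of spin glass free energies \cite{Tal}. Let $\varphi_\kappa=\max\{-\kappa,\min\{\log L,0\}\}$ for $\kappa>1$. On $\{\log L\ge-\kappa\}$ we have $\p_0\le e^\kappa\p_\theta$. The Poincar\'e inequality and \eqref{eq:gradL} give
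\[
\Var_0\varphi_\kappa\le C\Big(C_0^2+e^\kappa\,\E_\theta\big(\|\nabla\log L\|-C_0\big)_+^2\Big)=CC_0^2+o(1).
\]
On the other hand, $\Var_0\varphi_\kappa\ge c(\kappa-\log2)^2\,\p_0(\log L\le-\kappa)$. Therefore $\limsup_N\p_0(\log L\le-\kappa)=O(\kappa^{-2})$, and $\p_0$ is contiguous to $\p_\theta$. \qed

\section{Proof of Theorem \ref{thm:LAN}}\label{app:LAN}

\subsection{The exact score}

Let $p_\theta(Y)$ be the density of $\p_\theta$.

\begin{lem}\label{lem:marg}
Let $\theta_N\to\theta$ in $\Theta$, with $\theta$ supercritical. Under $\p_{\theta_N}$,
\[
N^{-1/2}\,\nabla_\theta\log p_{\theta_N}(Y)=\sqrt N\,\nabla\ell_N(\theta_N)+o_P(1),
\]
and the left side is bounded in $L^2$.
\end{lem}

\begin{proof}
Fix a direction. The score of $Y$ is the posterior mean of the score given $u$. By Lemma \ref{lem:score}(a), the left side is $\E[S|Y]+o(1)$ in $L^2$.

We work on the $Y$-measurable event that $\|Z_k\|\le C$ and $\mu_1-\mu_2\ge c$. Put
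\[
G=G^\perp(\mu_1),\qquad\wt D=\dot D-\dot\mu_1I,\qquad A=G\wt D(I+ee^T).
\]
Let $\vartheta:\R\to[0,1]$ be smooth and even, vanishing near $0$. By Lemma \ref{lem:spec}(b), we can choose it so that $\vartheta=\vartheta(\ip eu)$ equals $1$ w.o.p. Consider the tangent field
\[
V(u)=\vartheta\cdot\Big(Au-\frac{\ip u{Au}}{\ip eu}\,e\Big).
\]
Its Jacobian is $\vartheta A$ plus a bounded matrix of rank at most two. Since $Ge=0$, we get $\dv V=\vartheta\Tr G\wt D+O(1)$. Next, use $V\perp u$, $(\mu_1-D)e=0$ and $\ip e{\wt De}=0$ to find
\[
\ip V{Du}=-\vartheta\ip{Au}{(\mu_1-D)u}=-\vartheta\ip{(I+ee^T)u}{\wt D(I-ee^T)u}=-\vartheta\ip u{\wt Du}.
\]
Define the statistic
\[
\Lambda'=\frac{\sqrt N}2\Big(\dot\mu_1+\frac1N\Tr G\wt D-\tr\dot WK\Big).
\]
Then \eqref{eq:ward} reads
\begin{equation}\label{eq:key}
\E[\vartheta\,(S-\Lambda')\,|\,Y]=\tfrac12\,\E[\ip Vr\,|\,Y]+O(N^{-1/2}).
\end{equation}

The eigenvalue $\mu_1$ is isolated and converges to a constant. For every $\epsilon>0$, both $ee^T$ and $G$ are therefore within $\epsilon$ in operator norm of fixed polynomials in $D$, w.o.p. Also $e=ee^Tu/\ip eu$. Hence $V$ is within $C\epsilon$ of a finite combination, with bounded coefficients, of the vectors $Pu$ in Lemma \ref{lem:tree}. Since $\|V\|\le C$ and $\|r\|$ is bounded in $L^2$, that lemma gives $\ip Vr\to0$ in $L^1$. As $\vartheta\to1$ in probability and $S$ is bounded in $L^2$, \eqref{eq:key} implies $\Lambda'=\E[S|Y]+o_P(1)$.

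It remains to identify $\Lambda'$. The identity $\Tr G(\mu_1-D)=M-1$ and Lemma \ref{lem:spec}(c) give $\wh\tau\mu_1=d+\tr B_{\wh\tau}+O(N^{-3/4})$. The number $1-\wh p$ solves the same equation without the error term. Both numbers converge to $1-q$, where $\psi'\ne0$. Hence $\wh\tau=1-\wh p+O(N^{-3/4})$, and
\[
\frac{2\Lambda'}{\sqrt N}=\wh p\,\dot\mu_1+\tr\dot W\big[(1-\wh p)(I+B_{1-\wh p})-K\big]+O(N^{-3/4}).
\]
By \eqref{eq:B}, the bracket equals $-\wh p\,K(I+\wh p\Delta)^{-1}K$. Since $K\dot WK=\dot\Delta$, comparison with \eqref{eq:grad} finishes the proof.
\end{proof}

\subsection{Integration of the score}

For $s\in[0,1]$, let $P_s$ be the law of $Y$ at the parameter $\theta_N+st/\sqrt N$. Put
\[
l_s=\log\frac{\dd P_s}{\dd P_0},\qquad\wt l_s=N\big[\ell_N(\theta_N+st/\sqrt N)-\ell_N(\theta_N)\big].
\]

We first show that these laws are mutually contiguous. Let $S_s$ be the score in $s$ given $u$. Conditionally on $u$, it is a normalized sum of centered i.i.d.\ variables with uniformly bounded moments. By the central limit theorem, $\E|S_s|\mathbf 1_{|S_s|>\kappa}\le Ce^{-c\kappa^2}+o(1)$ for each $\kappa$, uniformly in $s$. For any event $\caA$ we therefore have
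\[
|\partial_sP_s(\caA)|\le\kappa P_s(\caA)+Ce^{-c\kappa^2}+o(1).
\]
Gronwall's inequality gives $P_{s'}(\caA)\le e^\kappa\big(P_s(\caA)+Ce^{-c\kappa^2}+o(1)\big)$. Letting $N\to\infty$ and then $\kappa\to\infty$ proves contiguity.

By Lemma \ref{lem:marg} and contiguity, $\epsilon_s:=\partial_s(l_s-\wt l_s)\to0$ in $P_0$-probability for each $s$, and $\Lambda_N$ is tight. By Lemma \ref{lem:ell},
\begin{equation}\label{eq:quad}
\partial_s\wt l_s=t\cdot\Lambda_N-s\,t^T\caI_\theta t+o_P(1)\qquad\text{uniformly in }s.
\end{equation}
For large $\kappa$, the event $\caA_\kappa=\{\sup_s|\partial_s\wt l_s|\le\kappa\}$ thus has $P_0$-probability close to $1$. On this event,
\[
\big|e^{(l_1-\wt l_1)/2}-1\big|\le\frac{e^{\kappa/2}}2\int_0^1|\epsilon_s|\,e^{l_s/2}\,\dd s .
\]
The variable $\mathbf 1_{\caA_\kappa}\epsilon_se^{l_s/2}$ is bounded in $L^2(P_0)$ uniformly in $s$, because $\partial_sl_s$ is bounded in $L^2(P_s)$. It tends to $0$ in probability, hence in $L^1$. By dominated convergence, $l_1=\wt l_1+o_P(1)$. Together with \eqref{eq:quad}, this proves both expansions.

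Finally, let $\Lambda$ be a subsequential weak limit of $\Lambda_N$. Every $t$ with $t_2\ge0$ is admissible for large $N$. For these $t$, contiguity and Le Cam's first lemma give $\E e^{t\cdot\Lambda}=e^{t^T\caI_\theta t/2}$. A Laplace transform on an open set determines the law, so $\Lambda\sim\caN(0,\caI_\theta)$. \qed

\begin{rem}\label{rem:gauss}
The same proof applies when all columns are Gaussian and the observation is $(Z_1,Z_2)$. The log-likelihood ratio against pure noise given $u$ is then exactly $\frac N2(\ip u{Du}-\log\det K)$, so Lemma \ref{lem:score} holds with $r=0$. Thus $\Lambda_N\Rightarrow\caN(0,\caI_\theta)$ in that model. By rotation invariance, this holds for every fixed $u$.
\end{rem}

\section{Proof of Theorem \ref{thm:est} and its corollaries}\label{app:est}

\subsection{Removing the prior}

\begin{lem}\label{lem:lind}
Let $\theta_N\to\theta$ in $\Theta$, with $\theta$ supercritical. For every delocalized sequence of spikes, $\Lambda_N\Rightarrow\caN(0,\caI_\theta)$ under $\p_{\theta_N,u}$.
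\end{lem}

\begin{proof}
We follow Lindeberg's method and replace the columns by Gaussian columns one at a time. Let $\varphi$ be a bounded test function with three bounded derivatives. By Remark \ref{rem:gauss}, it suffices to show that each replacement changes $\E\varphi(\Lambda_N)$ by $o(N^{-1})$, uniformly over hybrids.

Let $\xi$ be the column being replaced. Let $\mu$, $e$ and $G^\perp$ refer to the matrix $D_{\theta'}$ without this column. They are smooth functions of $\theta'$ near $\theta_N$. Put $\alpha=\xi^Te$ and $\Gamma(\zeta)=N^{-1}\xi^TG^\perp(\zeta)\xi$. By Lemmas \ref{lem:col} and \ref{lem:spec}, $\Gamma(\mu)=(1-q)I+o(1)$ at $\theta'=\theta_N$. Hence $I-W\Gamma(\zeta)$ has a bounded inverse for nearby $\theta'$ and $\zeta$. Taking the Schur complement with respect to $e$ shows that the largest eigenvalue of the full matrix solves
\begin{equation}\label{eq:schur}
\mu_1-\mu=\frac1N\,\alpha^T\big(I-W\Gamma(\mu_1)\big)^{-1}W\alpha .
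\end{equation}

We differentiate \eqref{eq:schur} in $\theta'$ at $\theta_N$. There, $\alpha$ and $\dot\alpha=\xi^T\dot e$ are $O_\prec(1)$, and the derivatives of $\Gamma$ are bounded w.o.p. It follows that $\mu_1-\mu$ and $\dot\mu_1-\dot\mu$ are $O_\prec(N^{-1})$. We may then replace $\mu_1$ by $\mu$ on the right side of \eqref{eq:schur} and of its derivative, with error $O_\prec(N^{-2})$.

The matrix $\Gamma(\mu)$ and its total derivatives in $\theta'$ have the form $N^{-1}\xi^TA\xi$, with $A$ bounded and independent of $\xi$. We expand to first order in $N^{-1}(\xi^TA\xi-\Tr A\cdot I)\prec N^{-1/2}$. By \eqref{eq:grad}, $\nabla\ell_N$ is a smooth function of $(\mu_1,\nabla\mu_1)$. Therefore
\[
\Lambda_N=\Lambda^\circ+N^{-1/2}(\mathcal Q_0+\mathcal Q_1)+O_\prec(N^{-3/2}),
\]
where:
\begin{itemize}
\item $\Lambda^\circ$ does not depend on $\xi$;
\item each coordinate of $\mathcal Q_0$ is a quadratic form in $\xi^Te$, $\xi^T\partial_\gamma e$ and $\xi^T\partial_\omega e$, with bounded coefficients that depend only on the other columns;
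\item each coordinate of $\mathcal Q_1$ is a finite sum of such forms multiplied by entries of $N^{-1}(\xi^TA\xi-\Tr A\cdot I)$.
\end{itemize}
Lemma \ref{lem:spec}(b) gives $\|e\|_\infty=o(1)$ at each parameter near $\theta$, and the second derivatives of $e$ are bounded in norm. Taking finite differences shows that $\|\dot e\|_\infty=o(1)$.

Now condition on the other columns. By Lemma \ref{lem:col}(b,c), the mean of $\mathcal Q_0+\mathcal Q_1$ is the same for both kinds of column up to $o(N^{-1/2})$. By Lemma \ref{lem:col}(a,d), its second moments agree up to $o(1)$, and its third moments are bounded. A Taylor expansion of $\varphi$ at $\Lambda^\circ$ gives the required bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

By Lemma \ref{lem:ell}, $\wh\theta\to\theta$ in probability, and $\nabla\ell_N(\wh\theta)=0$ with probability tending to $1$. The $C^2$ convergence gives
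\[
0=\Lambda_N-(\caI_\theta+o_P(1))\sqrt N(\wh\theta-\theta_N).
\]
Part (1) follows from Lemma \ref{lem:lind}. Since it holds along arbitrary sequences, it also gives the upper bound in (2).

For the lower bound, a uniformly random spike satisfies $\|u\|_\infty\le N^{-\phi}$ with probability tending to $1$. The supremum over $u$ is therefore at least the risk under $\p_{\theta'}$, minus $o(1)$. For an LAN family with nonsingular information $\caI_\theta$, the H\'ajek--Le Cam theorem bounds the local asymptotic minimax risk from below by $\E\mathcal L(\caN(0,\caI_\theta^{-1}))$; see \cite[Chapters 8 and 9]{vdV}. Theorem \ref{thm:LAN} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:test}}

Use the coordinates $(\Delta_{11},\Delta_{12})$ near $\theta=(0,\omega)$, where $\Delta=\diag(\bar\lambda,0)$. From \eqref{eq:q},
\[
q=\frac{\bar\lambda^2-d_0}{\bar\lambda(\bar\lambda+d_0)},\qquad1+q\bar\lambda=\frac{\bar\lambda(1+\bar\lambda)}{\bar\lambda+d_0}.
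\]
By \eqref{eq:info}, the information is diagonal in these coordinates. Its entry for $\Delta_{12}$ is $\iota=q^2/(1+q\bar\lambda)$, and $\caI_*=(F-1)\iota$.

We have $D_\theta=\frac{\bar\lambda}{1+\bar\lambda}Z_1Z_1^T$, so $e=\wh u$. By \eqref{eq:p}, the top singular value $s_1$ of $Z_1$ satisfies $s_1^2\to(1+\bar\lambda)^2/(1+q\bar\lambda)$. Hence \eqref{eq:grad} gives
\[
\sqrt N\,\partial_{\Delta_{12}}\ell_N(\theta)=\frac{\wh p\,s_1}{1+\bar\lambda}\,T=(\sqrt\iota+o_P(1))\,T .
\]
At $\theta_N$ we have $\Delta_{12}=t\sqrt{(F-1)/N}$. By Lemma \ref{lem:ell}, together with Theorem \ref{thm:LAN} or Lemma \ref{lem:lind}, the left side converges to $\caN(\iota\,t\sqrt{F-1},\iota)$. This proves the limit law.

For optimality, take the null parameter with $s'=s+2t/F$, which has the same $\Delta_{11}$ as $\theta_N$ to first order. By Theorem \ref{thm:LAN}, the log-likelihood ratio between the two is $t\sqrt{\caI_*}\,T-t^2\caI_*/2+o_P(1)$. The claim follows from the Neyman--Pearson lemma. \qed

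\subsection{Proof of Corollary \ref{cor:adapt}}

First use the exact $h_\nu$ and $F_\nu$. Since $h_\nu$ is the projection of $h$ on a space containing $x$, we have $\E h_\nu'=\E h_\nu^2=F_\nu$ and $\E[xh_\nu]=1$. The corresponding $f$ thus satisfies $\E ff^T=I$ and \eqref{eq:mn}, with $F_\nu$ in place of $F$. Appendix \ref{app:spec}, Remark \ref{rem:gauss} and Lemma \ref{lem:lind} use no other relation between $f$ and $g$. Hence Theorem \ref{thm:est}(1) holds for this choice.

Now let $\Psi$ be one of the functions $\varphi_a\varphi_b$ or $\varphi_a'$. Taylor expansion gives $\E\Psi(y_{ij})-\E\Psi(x)=O(u_i^2)$, so the average of $\Psi(y_{ij})$ has bias $O(M^{-1})$. Its variance is $O((MN)^{-1})$ by the Poincar\'e inequality. The estimated coefficients therefore change $F_\nu$, and the matrices $Z_k$ in operator norm, by $O_P(N^{-1})$. They change $\ell_N$ by $O_P(N^{-1})$, uniformly on $\caT$ and in $C^2$ near $\theta$. This does not affect the limit law. \qed

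\begin{thebibliography}{99}\small
\bibitem{BY} Z. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 2008.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{CHL} H. Choo, Y. Han and J. O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington--Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050.
\bibitem{CL} H. Choo and J. O. Lee. Free energy and fluctuations of generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield models. arXiv:2610.29055.
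\bibitem{CLL} H. W. Chung, J. Lee and J. O. Lee. Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. arXiv:2203.00821.
\bibitem{DJO} P. Dharmawansa, I. M. Johnstone and A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. Preprint, 2014.
\bibitem{FJ} Z. Fan and I. M. Johnstone. Tracy--Widom at each edge of real covariance and MANOVA estimators. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{GK} X. Gabaix and R. S. J. Koijen. Granular instrumental variables. \emph{J. Polit. Econ.} 132, 2024.
\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the R-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.
\bibitem{HSKP} P. O. Hoyer, S. Shimizu, A. J. Kerminen and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Internat. J. Approx. Reason.} 49, 2008.
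\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.
\bibitem{JCL21} J. H. Jung, H. W. Chung and J. O. Lee. Detection of signal in the spiked rectangular models. arXiv:2104.13517.
\bibitem{JCL23} J. H. Jung, H. W. Chung and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331.
\bibitem{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.
\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.
\bibitem{Manski} C. F. Manski. Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60, 1993.
\bibitem{Moreira} M. J. Moreira. A maximum likelihood method for the incidental parameter problem. \emph{Ann. Statist.} 37, 2009.
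\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.
\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{SC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{Tal} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35, 1977.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
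\bibitem{Zim} D. Zimmermann. Logarithmic Sobolev inequalities for mollified compactly supported measures. \emph{J. Funct. Anal.} 265, 2013.
\end{thebibliography}

\end{document}
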